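# Error Floor and Resolution Limits of 20 Questions Tracking of Multiple Targets with Piecewise Constant Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the tracking of targets that manoeuvre near one another, we study twenty questions estimation of $k\ge2$ targets whose velocities change at known times, a model proposed by Sun et al. (2025). We show that it has an error floor under worst-case priors. Suppose that each of the $B\ge2$ time slots has at least $8k$ queries and is long enough for a target to travel distance $2k$. Then every procedure, adaptive or not, that aims at a resolution below $1/(16k)$ has worst-case failure probability at least $1-1/F(k,B)\ge1/2$, where $F(k,B)$ counts certain incidence arrays. A variant of this bound refutes the achievability result stated for the model when $B\ge3$.

Suppose further that the slot lengths are proportional to the number $n$ of queries, the maximal speed is $o(n^{-1/2})$, and the channel is Lipschitz in the query size and has positive dispersion. Then randomized non-adaptive queries with joint decoding attain the floor at exponentially fine resolution. For query-independent noise, we determine the minimax success probability up to $o(1)$. For equal slots, this gives the optimal resolution above the floor to second order.

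Under the same assumptions, the floor disappears if the targets are known to be at least $\Delta>0$ apart when they turn, no matter how much smaller than the resolution $\Delta$ is. The cost is randomness. For error probabilities below the floor and rates below our achievable rate, the questioner needs to randomize among $\Theta(1+n^{-1}\log(1/\Delta))$ query designs, and this many suffice.

## I. Introduction

In twenty questions estimation, a questioner locates a target from noisy yes/no answers. Kaspi, Shayevitz and Javidi [2] derived first-order limits when the noise depends on the size of the query, including bounds for a target of unknown constant velocity. Second-order analyses followed for one stationary target [3], for several stationary targets [4], and for one target whose velocity changes at known times [5]. Sun et al. [1] then considered several moving targets. For $k$ targets with piecewise constant velocities, [1, Theorem 7] states an achievability bound, by which the resolution decays exponentially at every excess-resolution probability, and a converse that in general does not match it.

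This last model has a difficulty that the earlier ones lack. The answers reveal where targets are, but not which target is where. When several targets turn near the same point, the questioner must decide which outgoing track continues which incoming track. A wrong decision causes an error of constant size. In this paper, we quantify this difficulty for $k\ge2$ targets and $B\ge2$ slots.

First, we prove a non-asymptotic error floor that holds for every channel and even for adaptive queries (Theorem 1). It is at least $1/2$ at every positive speed, for resolutions that are small compared with the distance a target can travel in a slot. For $B\ge3$, this contradicts the achievability part of [1, Theorem 7]. Second, for proportional slots and speeds $v_+$ between a sufficiently large constant times $1/n$ and $o(n^{-1/2})$, we show that randomized queries attain the floor. For query-independent noise, we obtain the minimax success probability at the second-order scale (Theorem 2). Third, in the same regime, we show that any known positive separation at the turning times removes the floor (Theorem 3), and we determine the randomness this requires up to an additive constant number of bits (Theorem 4). Theorems 2–4 assume a mild regularity condition on the channel.

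That closely spaced tracks can lose their labels is well known in the tracking literature [6]. Kunisky and Niles-Weed [7] analyzed the matching of particles between snapshots, where success depends on how the perturbation compares with the spacing. Theorem 3 shows that designed queries can associate targets whose positions they cannot resolve. Its mechanism is related to fingerprinting [8] and to identification via channels [9], and the derandomization in Theorem 4 follows the sampling arguments of Ahlswede [10] and Newman [11]. We also use random cell queries and trajectory counting as in [2], [5], threshold decoding as in [1], [12], and converse techniques from [13], [14].

## II. Problem Formulation

### Notation

We write $[m]=\{1,\dots,m\}$ and $[m:m']=\{m,\dots,m'\}$. Logarithms are natural, $\|\cdot\|$ is the infinity norm, $\langle t\rangle$ is the distance from $t$ to the nearest integer, $e_1$ is the first unit vector, and $\Phi$ is the standard Gaussian cdf. The integers $k\ge2$, $d\ge1$ and $B\ge2$ are fixed. Implied constants never depend on the targets or on the separation $\Delta$.

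### A. System Model

Let $0=n_0<n_1<\dots<n_B=n$ and $N_j=n_j-n_{j-1}$. Reflection at the walls of $[0,1]^d$ is described by the folding map $l(y)=\operatorname{dist}(y,2\mathbb Z)$, applied to each coordinate. We call $y$ a *lift* of $l(y)$. For scalars,
$$|l(y)-l(y')|=\min_{\pm,\;z\in\mathbb Z}|y\pm y'-2z|. \tag{1}$$

A *trajectory* is specified by $x(0)\in[0,1]^d$ and $v_1,\dots,v_B\in[-v_+,v_+]^d$ through
$$x(n_{j-1}+i)=l\big(x(n_{j-1})+iv_j\big),\qquad i\in[0:N_j].$$
Its *knots* are the points $x(n_j)$, $j\in[0:B]$. Its *segment* in slot $j$ is its restriction to $[n_{j-1}:n_j]$. The distance between two trajectories, or two segments, is their largest distance at an integer time.

A *configuration* consists of $k$ trajectories $x_1,\dots,x_k$. A *prior* is a joint probability density for their initial locations and velocities. A configuration is *$\Delta$-separated* if $\|x_t(n_j)-x_{t'}(n_j)\|\ge\Delta$ for all $t\ne t'$ and $j\in[B-1]$. A prior is $\Delta$-separated if it is supported on such configurations.

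At time $i\in[n]$, the questioner selects a measurable set $\mathcal A_i\subseteq[0,1]^d$. The noiseless answer $Z_i$ is one if some target lies in $\mathcal A_i$, and zero otherwise.

### B. Query-Dependent Channel

The questioner observes $Y_i\sim W^{|\mathcal A_i|}_{Z_i}$. The channel is memoryless and has a standard Borel output alphabet. It is *query-independent* if $W^a$ does not depend on the size $a$.

For $p\in(0,1)$, let $q_m=1-(1-p)^m$. Let $C$ be the maximum over $p$ of the mutual information across $W^p$ with input $\mathrm{Bern}(q_k)$; this is $C(k)$ in [1]. Fix a maximizer $p$, write $W=W^p$, and let $V$ be the variance of the corresponding information density. Our asymptotic results use the following assumption.

**(A1)** The maximizer exists, $C>0$, $V>0$, and $\|W^a_z-W_z\|_{\rm TV}=O(|a-p|)$ for $z\in\{0,1\}$.

The Lipschitz condition holds for the discrete channels of [1], and for its Gaussian channels when the noise level at $p$ is positive. For a query-independent channel, $C$ and $V$ are the usual capacity and dispersion.

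### C. Definition of Query Procedure

**Definition 1.** A *non-adaptive query procedure* consists of

- a random seed, independent of the targets;
- query sets $\mathcal A_1,\dots,\mathcal A_n$ determined by the seed;
- a decoder, possibly randomized, that maps the seed and $Y^n$ to $k$ trajectories.

It *succeeds* at resolution $\delta$ if every target is within $\delta$ of one of these trajectories. Its excess-resolution probability $\mathrm P_{\rm e}(\delta)$ is the supremum of its failure probability over all priors. The supremum over $\Delta$-separated priors is denoted $\mathrm P_{\rm e}(\delta,\Delta)$. In an *adaptive* procedure, $\mathcal A_i$ may also depend on $Y^{i-1}$.

Let $\mathrm P^*_{\rm c}(\delta)$ and $\mathrm P^*_{\rm c}(\delta,\Delta)$ be the suprema of $1-\mathrm P_{\rm e}(\delta)$ and $1-\mathrm P_{\rm e}(\delta,\Delta)$ over non-adaptive procedures. Let $\delta^*(\varepsilon)$ be the infimum of the resolutions at which some non-adaptive procedure has $\mathrm P_{\rm e}(\delta)\le\varepsilon$.

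Definition 6 of [1] lists fixed queries and one decoder per slot, while the algorithms of [1] draw their queries at random. Our class contains both, so our impossibility results apply to both. Our achievability results do use the seed and the joint decoder.

The error event displayed in that definition also matches estimates to targets separately in slot 1 and in slots $2,\dots,B$. We require one matching for the whole trajectory. The effect of this difference is stated after Theorem 1.

## III. Main Results

### A. Preliminary Definitions

Call an element of $[m_1]\times\dots\times[m_B]$ a *word*. Let $\mathcal F(m_1,\dots,m_B)$ be the family of sets of $k$ distinct words that, for each $j$, use every letter of $[m_j]$ in position $j$. Define
$$F=F(k,B):=\max_{m_1,\dots,m_B\in[k]}|\mathcal F(m_1,\dots,m_B)|.$$
For $B=2$, these sets are the incidence matrices with $k$ ones studied in [15].

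Let $S$ be the maximum over $m$ of the number of surjections $[k]\to[m]$, attained at $m^*$. An ordered member of $\mathcal F(m_1,\dots,m_B)$ is a $B$-tuple of surjections. Counting such tuples, and taking $(k,m^*,\dots,m^*)$ for the lower bound, gives
$$S^{B-1}\le F\le S^B/k!.$$
Hence $F(2,B)=2^{B-1}$ and $F(3,B)=6^{B-1}$. For $k\ge4$ we have $S>k!$. For example, $F(4,2)=45$, attained at $m_1=m_2=3$.

For a set of knot indices $\mathcal U\subseteq[0:B]$, let
$$\partial\mathcal U=\{j\in[B]: j-1\in\mathcal U\text{ or }j\in\mathcal U\}$$
be the set of adjacent slots, and let $N(\partial\mathcal U)=\sum_{j\in\partial\mathcal U}N_j$. Let $\operatorname{run}(\mathcal U)$ be the number of maximal intervals in $\mathcal U$. Put $F_\emptyset=F$, and for nonempty $\mathcal G\subseteq[0:B]$ put
$$F_{\mathcal G}:=S^{\,B-|\partial\mathcal G|}\,(k!)^{\operatorname{run}(\mathcal G)-1}\le S^{B-1}\le F. \tag{2}$$

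Finally, let $\lambda=dk\log(1/\delta)$, and let $H_j\sim\mathcal N(N_jC,N_jV)$ be independent. Define $\pi_\emptyset=1$ and
$$\pi_{\mathcal G}:=\Pr\Big\{\sum_{j\in\partial\mathcal U}H_j\ge|\mathcal U|\lambda\ \text{ for all nonempty }\mathcal U\subseteq\mathcal G\Big\}.$$

### B. Non-Asymptotic Bounds

**Theorem 1.** *The following statements hold for every channel.*

*(i) Suppose that $N_j\ge8k$ and $N_jv_+\ge2k$ for all $j$, and that $\delta<1/(16k)$. Every procedure, adaptive or not, satisfies*
$$\mathrm P_{\rm e}(\delta)\ge1-1/F(k,B).$$

*(ii) Let $v_+>0$ be arbitrary and $\nu=\min\{1,N_1v_+,\dots,N_Bv_+\}$. If $\delta<\nu/(8k)$, every procedure, adaptive or not, satisfies $\mathrm P_{\rm e}(\delta)\ge1-1/F(k,2)\ge1/2$.*

*(iii) Under the hypotheses of (i), consider a non-adaptive procedure whose seed takes $M$ values. If $Bk^2(16k\Delta)^d\,2^{kMn}\le1$, then $\mathrm P_{\rm e}(\delta,\Delta)\ge1-1/F(k,B)$.*

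The proof is given in Section V. The hard priors have densities, and their $k$ trajectories are far apart from each other as whole trajectories. For $k\ge4$, the floor exceeds the value $1-(k!)^{1-B}$ that one would expect from guessing a permutation at each turn. The worst case then has some targets travelling together, because the answers do not reveal how many targets follow each track.

For the error event displayed in [1, Definition 6], apply the same proof on the time interval $[n_1:n]$. It gives (i) with $F(k,B-1)$ in place of $F(k,B)$, and it gives (ii) for $B\ge3$. So for $B\ge3$, $\varepsilon<1/2$ and $\min_jN_jv_+$ bounded away from zero, the resolution does not tend to zero under either criterion. This contradicts the exponential decay asserted in [1, Theorem 7].

### C. Second-Order Asymptotic Bounds

We let $n\to\infty$ under the following assumption.

**(A2)** $N_j/n\to\alpha_j>0$ and $N_jv_+\ge2k$ for every $j$, and $nv_+=o(\sqrt n)$.

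**Theorem 2.** *Under (A1) and (A2), for every sequence $\delta=\delta_n\in(0,1/(16k))$,*
$$\mathrm P_{\rm c}^*(\delta)\ \ge\ \min_{\mathcal G\subseteq[0:B]}\frac{\pi_{\mathcal G}}{F_{\mathcal G}}-o(1). \tag{3}$$
*If the channel is query-independent, the two sides differ by $o(1)$.*

The proof is given in Section VI. The minimum describes the choice that a worst-case prior makes at each knot. It can spread the targets out, so that $k$ positions have to be learned; these are the knots in $\mathcal G$. Or it can bring the targets together, so that their continuations have to be guessed.

Define the rate
$$R:=C\min_{\emptyset\ne\mathcal U\subseteq[0:B]}\frac1{|\mathcal U|}\sum_{j\in\partial\mathcal U}\alpha_j .$$
If $\limsup\lambda/n<R$, then every $\pi_{\mathcal G}$ tends to one. Theorems 1 and 2 then give $\mathrm P_{\rm c}^*(\delta)\to1/F$. Thus the floor is exact for query-dependent channels as well.

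**Corollary 1.** *Assume (A1), (A2) and a query-independent channel. Fix $\varepsilon\in(1-1/F,1)$.*

*(i) If the slots have equal lengths, then*
$$-(B+1)dk\log\delta^*(\varepsilon)=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \tag{4}$$

*(ii) If $\alpha_B<\frac12\min_{j<B}\alpha_j$, then*
$$-dk\log\delta^*(\varepsilon)=N_BC+\sqrt{N_BV}\,\Phi^{-1}\big(1-(1-\varepsilon)S^{B-1}\big)+o(\sqrt n).$$

*Proof.* A proper subset $\mathcal U$ of $[0:B]$ injects into $\partial\mathcal U$: send each knot to the adjacent slot on the side of a fixed missing knot. It follows that the minimum defining $R$ is attained only at $[0:B]$ in case (i), and only at $\{B\}$ in case (ii).

In case (i), take $\lambda=(nC+t\sqrt{nV})/(B+1)$. The minimum in (3) tends to $\min\{1/F,\,1-\Phi(t)\}$. In case (ii), take $\lambda=N_BC+t\sqrt{N_BV}$. By (2), the minimum tends to $\min\{1/F,\,(1-\Phi(t))/S^{B-1}\}$. Equating these limits to $1-\varepsilon$ gives the claims. ∎

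For equal slots, [1, Theorem 7] places $-dk\log\delta^*$ between $nC/(2B)$ and $nC/(B+1)$ to first order. For query-independent noise, (4) shows that its converse is attained to second order above the floor. Below the floor, $\delta^*(\varepsilon)\ge1/(16k)$.

## IV. Effect of a Known Separation

One might expect that keeping two targets apart requires a resolution finer than their separation. It does not.

**Theorem 3.** *Under (A1) and (A2), for all sequences $\delta_n\in(0,1/(16k))$ and $\Delta_n\in(0,1)$,*
$$\mathrm P_{\rm c}^*(\delta,\Delta)\ge\pi_{[0:B]}-o(1).$$
*If the channel is query-independent and $\Delta_n\to0$, the two sides differ by $o(1)$.*

The proof is given in Section VI. The bound does not involve $\Delta$, which may decay arbitrarily fast. For equal slots, query-independent noise and $\Delta_n\to0$, the expansion (4) therefore holds for every $\varepsilon\in(0,1)$ once the priors are separated. The procedure has to know $\Delta$, and Theorem 1 shows that no single procedure handles all separations.

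The procedure spends about $n^{1/4}$ queries per slot on the coarse position of $\xi x \bmod 1$, where $\xi$ is a large random number. Multiplication by $\xi$ pulls nearby targets apart and preserves straight-line motion. The resulting fingerprints can thus be extrapolated to both ends of a slot and compared at the knots.

**Theorem 4.** *Assume (A1) and (A2). Fix $\varepsilon\in(0,1-1/F)$, and let $\delta_n<1/(16k)$ satisfy $\limsup\lambda/n<R$. Let $M^*$ be the least number of seed values of a non-adaptive procedure with $\mathrm P_{\rm e}(\delta,\Delta)\le\varepsilon$. For large $n$, uniformly in $\Delta\in(0,1)$,*
$$M^*=\Theta\Big(1+\frac{\log(1/\Delta)}{n}\Big).$$

The proof is given in Section VII. In other words, $r$ random bits handle separations down to $\exp(-\Theta(n2^r))$ and no further, once $r$ exceeds a constant. This doubly exponential dependence is characteristic of identification [9].

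## V. Proof of Non-Asymptotic Bounds (Theorem 1)

### A. A Family of Hard Priors

Assume the hypotheses of part (i), and let $\mathcal Q=[\frac12,\frac12+\frac1{8k}]^d$. For a word $\omega\in[k]^B$ and $\zeta=(\zeta_0,\dots,\zeta_B)\in\mathcal Q^{B+1}$, let $x^{\omega,\zeta}$ start at $\zeta_0$ and have velocities
$$v_j=\big(\zeta_j-\zeta_{j-1}+2(\omega_j-1)e_1\big)/N_j .$$
These velocities are admissible, and the knots are the points $\zeta_j$. In slot $j$, the trajectory makes $\omega_j-1$ round trips along the first coordinate.

Choose an integer $i$ with $u=i/N_j\in[\frac1{8k},\frac1{4k}]$. At time $n_{j-1}+i$ no reflection has yet occurred in the slot, and the first coordinate lies in $\frac12+2(\omega_j-1)u+[0,\frac1{8k}]$. Trajectories with different words are therefore at distance at least $1/(8k)$, whatever their knots.

Since $\delta<1/(16k)$, each output of the decoder is within $\delta$ of trajectories of at most one word. We call this the word of the output, and we let $\hat\Omega$ be the set of words of the outputs. If the targets have a set $\Omega$ of $k$ distinct words, success implies that $\hat\Omega=\Omega$ and that each output is within $\delta$ of the target with the same word.

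Fix $\mathcal G\subseteq[0:B]$. We define a family $\mathcal F_{\mathcal G}$ of size $F_{\mathcal G}$.

- If $\mathcal G=\emptyset$, take a largest family $\mathcal F(m_1,\dots,m_B)$.
- Otherwise, take $m_j=k$ for $j\in\partial\mathcal G$ and $m_j=m^*$ for the other slots. Keep the members of $\mathcal F(m_1,\dots,m_B)$ whose words satisfy $\omega_j=\omega_{j+1}$ for all $j\in\mathcal G\cap[B-1]$.

In the second case, an ordered member consists of one permutation for each maximal interval of $\mathcal G$ and one surjection for each slot outside $\partial\mathcal G$. Dividing by $k!$ gives (2).

In the *ideal experiment*, $\Omega$ is uniform on $\mathcal F_{\mathcal G}$, and the following points are independent and uniform on $\mathcal Q$.

- For $j\notin\mathcal G$, there is one point $\zeta_j$, which is the $j$th knot of every target.
- For $j\in\mathcal G$, there are $k$ points $\zeta_{j,a}$, $a\in[k]$. A target with letter $a$ in the slots adjacent to $j$ has knot $\zeta_{j,a}$.

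Every letter is used in every slot, so the set of occupied positions never depends on $\Omega$. Hence $\Omega$ is independent of the points $\zeta$, the seed and the answers jointly.

For $j\in\mathcal G$, let $\hat\zeta_{j,a}$ be the $j$th knot of the first output with letter $a$ in the slots adjacent to $j$, or an arbitrary point if there is none. Let $\mathcal L_{\mathcal G}$ be the event that $\|\hat\zeta_{j,a}-\zeta_{j,a}\|\le\delta$ for all $j\in\mathcal G$ and $a\in[k]$.

**Lemma 1.** *Every procedure, adaptive or not, satisfies $1-\mathrm P_{\rm e}(\delta)\le\Pr\{\mathcal L_{\mathcal G}\}/F_{\mathcal G}$, where the probability refers to the ideal experiment.*

*Proof.* Success implies both $\hat\Omega=\Omega$ and $\mathcal L_{\mathcal G}$. In the ideal experiment, independence bounds the probability of this intersection by $\Pr\{\mathcal L_{\mathcal G}\}/F_{\mathcal G}$. It remains to approximate the ideal experiment by priors with densities.

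For $\mu\in[0,\frac12]$ and $j\notin\mathcal G$, move the $j$th knot of target $t$ to $(1-\mu)\zeta_j+\mu\zeta'_{j,t}$, where the $\zeta'_{j,t}$ are new independent uniform points of $\mathcal Q$. Given $\Omega$, the initial locations and velocities are an invertible affine image of the knots. The configuration thus has a density when $\mu>0$.

Let $X^\mu$ be the position of a fixed target at a fixed time. Given $\Omega$, it is the fold of a translated convex combination of independent uniform points, and one of the weights is at least $1/4$. Its density is therefore bounded by a constant $c_0$ that does not depend on $\mu$. For measurable $\mathcal A$ and continuous $\psi$,
$$\Pr\{1_{\mathcal A}(X^\mu)\ne1_{\mathcal A}(X^0)\}\le2c_0\|1_{\mathcal A}-\psi\|_{L^1}+\mathbb E|\psi(X^\mu)-\psi(X^0)|.$$
Continuous functions are dense in $L^1$, and $X^\mu\to X^0$. So the left side tends to zero as $\mu\to0$.

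Write each channel output as a function of its input, the query size and an independent uniform variable. Given these variables and the seed, even an adaptive procedure can query fewer than $2^n$ different sets. By dominated convergence, the perturbed and ideal experiments produce identical answers with probability tending to one. The lemma follows. ∎

### B. Final Steps

Part (i) is Lemma 1 with $\mathcal G=\emptyset$.

For part (ii), let $c=\nu/(2k)$, and draw $\zeta_0,\dots,\zeta_B$ independently and uniformly from $[\frac12,\frac12+\frac c2]^d$. Draw $\Omega$ uniformly from a family $\mathcal F(m,m')$ of size $F(k,2)$. The target with word $(a,a')$ moves without reflection through the knots

- $\zeta_j+(a-1)ce_1$ for $j\le B-2$;
- $\zeta_{B-1}$;
- $\zeta_B+(a'-1)ce_1$.

Its velocities are admissible. Different words give trajectories at distance at least $c/2>2\delta$, and the occupied positions do not depend on $\Omega$. The proof of Lemma 1 applies unchanged.

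For part (iii), colour each $\zeta\in\mathcal Q^{B+1}$ by a list of bits, one for each seed value, time $i$ and letter $a\in[k]$. The bit records whether $x^{(a,\dots,a),\zeta}(i)\in\mathcal A_i$. There are at most $2^{kMn}$ colours, so some colour class has relative volume at least $2^{-kMn}$.

Draw $\zeta^1,\dots,\zeta^k$ independently and uniformly from this class. Two given draws are within $\Delta$ at a given knot with probability at most $(16k\Delta)^d2^{kMn}$. By hypothesis, the draws are $\Delta$-separated with probability at least $1/2$. Condition on this event.

Draw $\Omega=\{\omega^1,\dots,\omega^k\}$ independently and uniformly from $\mathcal F_\emptyset$, and let target $t$ follow $x^{\omega^t,\zeta^t}$. This prior has a density and is $\Delta$-separated. In slot $j$, each noiseless answer is the OR of the colour bits of the letters in $[m_j]$, whatever $\Omega$ is. Hence $\Pr\{\hat\Omega=\Omega\}\le1/F$. ∎

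## VI. Proof of Second-Order Asymptotics (Theorems 2 and 3)

### A. Query Procedure

Let $Q_m=(1-q_m)W_0+q_mW_1$ and $\imath_m(z;y)=\log\frac{dW_z}{dQ_m}(y)$. Let $I_m$ be the mutual information across $W$ with input $\mathrm{Bern}(q_m)$, so that $I_k=C$. Fix an output event $\mathcal E$ with $W_1(\mathcal E)>W_0(\mathcal E)$.

The procedure has integer parameters $K\ge n^3$, $L\ge0$ and $T\ge1$. Given a scale index $g\in[T]$, put
$$w=\frac1{\lceil1/\delta\rceil K^{3g}},\qquad\rho=\frac wK,\qquad\tau=3nw,\qquad\sigma=Kw,\qquad\lambda_w=dk\log\frac1w.$$
For large $n$, we have $3\rho\le\tau$, $2\tau<\sigma$ and $4\tau\le\delta$.

A *net segment* in slot $j$ has the form
$$n_{j-1}+i\ \mapsto\ l\big(y+i(y'-y)/N_j\big),$$
where $y,y'\in\rho\mathbb Z^d$, $y\in[0,1]^d$ and $\|y'-y\|\le N_jv_++1$.

A *graph* $\hat\Gamma$ has between $1$ and $k$ net segments in each slot, called its *edges*. Their endpoints are its *vertices*. We require that the edges of slot $j$ and those of slot $j+1$ have the same set of vertices at time $n_j$. We also require that distinct edges of a slot, and distinct vertices of a knot, be at distance at least $\sigma$. Let $\mathcal G(\hat\Gamma)$ be the set of knots with $k$ vertices. A *path* has one edge in each slot, with consecutive edges sharing their vertex.

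Suppose that $\hat\Gamma$ has $m$ edges in slot $j$. Let $\hat Z_i$ indicate that one of them lies in $\mathcal A_i$ at time $i$, and put $\imath_j(\hat\Gamma)=\sum_i\imath_m(\hat Z_i;Y_i)$. The sum runs over the main times of slot $j$, defined in Step 3 below. Let $\eta$ be a small constant, and let $\beta=a_0(\log K+nv_+)$ with $a_0$ a large constant.

**Algorithm 1** (non-adaptive query procedure).

*Query generation.*

1. Draw $g$ uniformly from $[T]$. Divide $[0,1]^d$ into *cells* by a grid of side $w$ with a uniformly random offset.
2. If $L>0$, draw $\xi$ uniformly from $[0,1/\Delta]$ and $\phi$ uniformly from $[0,1)^d$. Split each cell into *side cells* according to the vector $\lfloor K(\xi x+\phi)\rfloor\bmod K$.
3. The first $L$ query times of each slot are *side times*, and the others are *main times*. At each main time, include each cell in $\mathcal A_i$ independently with probability $p$. At each side time, do the same with the side cells.

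*Decoding.*

4. For each slot $j$, choose $\hat m_j\in[k]$ so that $Q_{\hat m_j}(\mathcal E)$ is closest to the frequency of $\{Y_i\in\mathcal E\}$ over the main times.
5. Find a graph $\hat\Gamma$, with $\hat m_j$ edges in slot $j$, such that
$$\imath_j(\hat\Gamma)\ge(N_j-L)I_{\hat m_j}-\eta n\qquad\text{for all }j, \tag{5}$$
$$\sum_{j\in\partial\mathcal U}\imath_j(\hat\Gamma)\ge|\mathcal U|\lambda_w+\beta\qquad\text{for all nonempty }\mathcal U\subseteq\mathcal G(\hat\Gamma). \tag{6}$$
6. Assemble $k$ trajectories by guessing (Section VI-C) or from the side times (Section VI-D).

Whenever a required object does not exist, the output is arbitrary.

### B. Recovering the Graph

Fix a configuration. Call it *regular* at scale $g$ if no two knots of the same index, and no two segments of the same slot, have a distance in $(\rho,2\sigma)$. These intervals are disjoint for different $g$. So a configuration is irregular at no more than $2Bk^2$ scales.

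For a regular configuration, being within $\rho$ is an equivalence relation on knots and on segments. Round each class of knots to one point of $\rho\mathbb Z^d\cap[0,1]^d$ within $2\rho$ of all its members. For each class of segments, take a representative and move the endpoints of its affine lift, by at most $2\rho$, to lifts of the rounded knots.

This produces a graph $\Gamma$, with $m_j$ edges in slot $j$, say. Each target is within $3\rho$ of a path of $\Gamma$, and these paths use every edge.

An edge or vertex of another graph is *new* if it is more than $\tau$ away from every edge or vertex of $\Gamma$ in the same slot or knot. A graph with $m_j$ edges in each slot $j$ and no new edge is *faithful*. Since $2\tau<\sigma$, matching edges within distance $\tau$ is an isomorphism between a faithful graph and $\Gamma$.

**Lemma 2.** *Two net segments of a slot at distance more than $\tau$ are within $w$ of each other at only $O(nv_+)$ times.*

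*Proof.* Take a coordinate in which the distance exceeds $\tau$, and let $y,y'$ be the affine lifts in that coordinate. By (1), at every close time one of $O(nv_+)$ affine functions $y\pm y'-2z$ has absolute value at most $w$. If one of them did so at two integer times, it would be bounded by $w+2nw\le\tau$ on the whole slot, a contradiction. ∎

Consider $m$ independent $\mathrm{Bern}(p)$ bits $X_1,\dots,X_m$ whose OR is sent over $W$. Put
$$I_{m,r}=I(X_{[r]};Y\mid X_{[r+1:m]})=(1-p)^{m-r}I_r.$$

**Lemma 3.** *There is $\eta_0>0$ such that $I_{m,r}\ge rC/k+\eta_0$ whenever $1\le r\le m\le k$ and $r<k$.*

*Proof.* Since $I_{m,r}\ge I_{k,r}$, we may take $m=k$. By independence and symmetry, the numbers $a_t=I(X_t;Y\mid X_{[t-1]})$ are nondecreasing. They sum to $C$.

Moreover, $a_2-a_1=I(X_1;X_2\mid Y)$. This vanishes only if the output densities satisfy $Q_{k-2}W_1=W_1^2$, which fails wherever $W_1>W_0$. So the sequence is not constant, and the sum $I_{k,r}$ of its last $r$ terms exceeds $rC/k$. ∎

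**Proposition 1.** *For sufficiently small $\eta$ and sufficiently large $a_0$, there is $c>0$ such that the following holds for large $n$. Suppose that $L\le\eta n$, $K\le e^{cn}$, and*
$$|\mathcal U|\lambda_w\le CN(\partial\mathcal U)+\eta n\qquad\text{for all }\mathcal U\subseteq[0:B]. \tag{7}$$
*If the configuration is regular at scale $g$, then outside an event of conditional probability $O(n/K)$, Step 5 returns a faithful graph whenever $\Gamma$ satisfies (6).*

*Proof.*

*1) Simplifications.* Each query is a union of independently chosen sets of volume at most $w^d$. Hence $\mathbb E\big||\mathcal A_i|-p\big|\le w^{d/2}\le1/K$. By (A1), replacing the channel by $W$ at all times changes probabilities by $O(n/K)$.

With probability $1-O(n/K)$ over the grid offset, each target occupies the same cell as its edge of $\Gamma$ at all times. Fix such an offset.

By Lemma 2, the edges of $\Gamma$ occupy distinct cells at all but $O(nv_+)$ times. The information densities are bounded above and satisfy $\mathbb E e^{-\imath}\le1$, so Chernoff bounds apply to their sums. With probability $1-e^{-\Omega(n)}$, all the $\hat m_j$ equal $m_j$ and $\Gamma$ satisfies (5). It remains to exclude unfaithful graphs with these edge counts.

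*2) One graph in one slot.* Let $\mathbf X$ be the inclusion bits of the cells occupied by $\Gamma$ at the main times. Given $(\mathbf X,Y^n)$, all other bits at the main times are still independent $\mathrm{Bern}(p)$.

Suppose that $\hat\Gamma$ has $r\ge1$ new edges among its $m=m_j$ edges in slot $j$. Call a main time *crowded* if two edges of $\Gamma\cup\hat\Gamma$ at distance more than $\tau$ occupy the same cell. By Lemma 2, there are $O(nv_+)$ crowded times.

At any other main time $i$, each of the two graphs occupies $m$ distinct cells. They share the cells of a set $\mathcal J_i$ of edges of $\Gamma$, with $|\mathcal J_i|\le m-r$. Averaging over the unshared bits gives
$$\mathbb E\big[e^{\imath_j(\hat\Gamma)}\,\big|\,\mathbf X,Y^n\big]\le\exp\Big(\sum_{i\text{ not crowded}}\log\frac{dP_{Y|X_{\mathcal J_i}}}{dQ_m}(Y_i)+O(nv_+)\Big). \tag{8}$$
The summands are independent, bounded above, and have exponential lower tails. Each has mean at most $I_m-I_{m,r}$.

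The sum is determined by the set of crowded times and by the edges of $\hat\Gamma$ that are not new. Only $K^{O(1)}n^{O(nv_+)}$ different sums therefore occur. If $c$ is small enough given $\eta$, then with probability $1-e^{-\Omega(n)}$ each of them is at most $(N_j-L)(I_m-I_{m,r})+\eta n$. On this event, Markov's inequality shows that $\hat\Gamma$ satisfies (5) in slot $j$ with conditional probability at most
$$\exp\big(-N_jI_{m,r}+O(\eta n)\big). \tag{9}$$
Different slots are conditionally independent.

*3) Union bound.* Let $\hat\Gamma$ have $u_j$ new vertices at knot $j$ and $r_j$ new edges in slot $j$, with some $r_j>0$. An edge at a new vertex is new, so $r_j\ge\max\{u_{j-1},u_j\}$.

There are $K^{O(1)}w^{-d}$ choices for a new vertex and $K^{O(1)}$ choices for any other vertex. There are $K^{O(1)}$ choices for an edge between given vertices. The number of graphs with given $(u_j)$ is therefore at most
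$$K^{O(1)}\exp\Big(\frac{\lambda_w}k\sum_ju_j\Big). \tag{10}$$
Let $\mathcal U=\{j:u_j>0\}$. We distinguish three cases.

- *Some $r_j$ lies in $[k-1]$.* Summing (7) over the sets $\{j:u_j\ge a\}$, $a\in[k]$, gives $\lambda_w\sum_ju_j\le C\sum_jN_jr_j+k\eta n$. By (9), (10) and Lemma 3, these graphs contribute at most $\exp(-\eta_0\min_jN_j+O(\eta n))$.

- *All $r_j$ lie in $\{0,k\}$, and either $\mathcal U=\emptyset$ or some $u_j$ lies in $[k-1]$.* Let $N^+$ be the total length of the slots with $r_j=k$, which include $\partial\mathcal U$. By (7),
$$\frac{\lambda_w}k\sum_ju_j\le\Big(1-\frac1{k(B+1)}\Big)CN^++\eta n.$$
By (9), each graph passes with probability at most $\exp(-CN^++O(\eta n))$. The contribution is again exponentially small when $\eta$ is small.

- *$\mathcal U\ne\emptyset$ and $u_j=k$ on $\mathcal U$.* Then $\mathcal U\subseteq\mathcal G(\hat\Gamma)$, and all edges in the slots of $\partial\mathcal U$ are new. In those slots the sum in (8) is zero. By Markov's inequality, $\hat\Gamma$ satisfies (6) with probability at most $\exp(O(nv_+)-|\mathcal U|\lambda_w-\beta)$. By (10), the contribution is $O(1/K)$ when $a_0$ is large.

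Decreasing $c$ makes all the exponentially small terms at most $1/K$. ∎

### C. Achievability for Arbitrary Priors (Theorem 2)

Take $K=n^3$, $T=\lceil n^{1/4}\rceil$ and $L=0$. A given configuration is regular at the random scale with probability $1-o(1)$. Both $\lambda_w-\lambda$ and $\beta$ are $o(\sqrt n)$. We may assume (7), since otherwise $\pi_{[0:B]}=o(1)$ and there is nothing to prove.

Let $\mathcal G=\mathcal G(\Gamma)$. For $j\in\partial\mathcal G$ we have $m_j=k$. Apart from $O(nv_+)=o(\sqrt n)$ terms, $\imath_j(\Gamma)$ is then a sum of $N_j-L$ independent copies of a variable with mean $C$ and variance $V$. These sums are independent across slots. By the central limit theorem and Proposition 1, Step 5 returns a faithful graph with probability at least $\pi_{\mathcal G}-o(1)$.

Let $P$ be the number of paths of the returned graph. The decoder chooses uniformly among the sets of exactly $\min\{k,P\}$ paths that use every edge. The paths followed by the targets are contained in at least one such set. We claim that there are at most $F_{\mathcal G}$ sets to choose from.

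- Suppose that $\mathcal G=\emptyset$. Either $P\le k$ and there is one set, or the sets are members of $\mathcal F(m_1,\dots,m_B)$.
- Suppose that $\mathcal G\ne\emptyset$. An ordered set of $k$ paths gives a surjection from $[k]$ onto the edges of each slot. In the slots of $\partial\mathcal G$ these are bijections. Two slots that meet at a knot of $\mathcal G$ determine each other's bijection, because every vertex there has one edge on each side. There are thus at most $(k!)^{\operatorname{run}(\mathcal G)}S^{B-|\partial\mathcal G|}$ ordered sets, and dividing by $k!$ gives (2).

For each chosen path, the decoder outputs a trajectory within $2\tau$ of it. Each target is within $2\tau$ of its own path. After a correct guess, every target is therefore within $4\tau\le\delta$ of an output.

Given a regular scale, the success probability is at least $\pi_{\mathcal G}/F_{\mathcal G}-o(1)$, uniformly in the configuration. This proves (3).

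### D. Achievability for Separated Priors (Theorem 3)

Let $D=(4k)!$. For $h\in\mathbb R^d$, define
$$|h|_*=\max\Big\{\frac{\|h\|}\tau,\ \max_{e\in[d]}\frac{K\langle D\xi h_e\rangle}{3Dn}\Big\}.$$
Let $d_*(x,x')$ be the minimum of $|y-y'|_*$ over lifts $y$ of $x$ and $y'$ of $x'$. The function $|\cdot|_*$ is subadditive and invariant under sign changes of coordinates. Hence $d_*$ satisfies the triangle inequality. Also $\|x-x'\|\le\tau\,d_*(x,x')$.

**Lemma 4.** *Let $L\to\infty$ and let $n$ be large. If two segments of a slot share a side cell at $L/(2k)$ or more side times, then their $d_*$-distance is at most one at every time of the slot.*

*Proof.* Divide the side times into windows of $4k$ consecutive times. Only $O(Lv_++1)=o(L)$ windows contain a reflection of either segment. Some window without reflections must therefore contain two sharing times $i<i'$.

On that window both segments are affine, and their affine extensions are lifts on the whole slot. Let $h$ be the difference of these lifts, and $\dot h$ its slope. At the times $i$ and $i'$, we have $\|h\|\le w$ and $\langle\xi h_e\rangle\le1/K$ for every coordinate $e$. Since $i'-i$ divides $D$, it follows that $\|\dot h\|\le2w$ and $\langle D\xi\dot h_e\rangle\le2D/K$. Extrapolating gives $\|h\|\le3nw$ and $\langle D\xi h_e\rangle\le3Dn/K$ throughout the slot. ∎

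We now describe Step 6. Let $\kappa=p(1-p)^k\big(W_1(\mathcal E)-W_0(\mathcal E)\big)$. In each slot, the decoder *lists* every segment $x$ that is within $2\tau$ of an edge of $\hat\Gamma$ and satisfies
$$\sum_{i\text{ side}}1\{x(i)\in\mathcal A_i\}\,\big(W_1(\mathcal E)-1\{Y_i\in\mathcal E\}\big)\le\kappa L/4. \tag{11}$$
A *chain* consists of one listed segment from each slot, such that consecutive segments have $d_*$-distance at most $2$ at their common time. The decoder outputs any $k$ trajectories such that every chain is within $\tau$ of one of them.

**Proposition 2.** *Let $L\to\infty$ and let $n$ be large. For a regular $\Delta$-separated configuration, the probability that Step 5 returns a faithful graph and Step 6 fails at resolution $\tau$ is at most $O(n/K)+K^{O(1)}e^{-\kappa^2L/8}$.*

*Proof.* As before, we replace the channel by $W$ at a cost of $O(n/K)$.

*1) Distinct targets have distinct fingerprints.* Let $x,x'$ be the positions of two targets at a turning time. If $d_*(x,x')\le4$, then $|x-y'|_*\le4$ for one of the at most $2^d$ lifts $y'$ of $x'$ within $4\tau$ of $x$.

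For each such lift, $h=x-y'$ has a coordinate with $|h_e|\ge\Delta$. The variable $D\xi|h_e|$ is then uniform on an interval of length at least one, so
$$\Pr\{\langle D\xi h_e\rangle\le12Dn/K\}=O(n/K).$$
With probability $1-O(n/K)$, distinct targets thus have $d_*$-distance more than $4$ at every turning time. Fix such a $\xi$, together with $\phi$ and the grid offset.

*2) Few tests are performed.* If the graph is faithful, every tested segment is within $4\tau$ of a target's segment. We count the side-cell sequences of such segments, one coordinate at a time.

Write the coordinate as $l(s+iv)$. Its sequence of cells and its pattern of reflections are constant on the faces of an arrangement of $n^{O(1)}$ lines in the $(s,v)$-plane. Given the reflections, the labels $\lfloor K(\xi x+\phi)\rfloor\bmod K$ depend only on $(\xi s,\xi v)\bmod1$. They are constant on the faces of an arrangement of $O(n^2K)$ lines in the unit square. An arrangement of $m$ lines has $O(m^2)$ faces, so there are $K^{O(1)}$ sequences in total, whatever the size of $\xi$.

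*3) The tests are correct.* The terms in (11) are independent and lie in an interval of length one. A term has mean zero if $x(i)$ shares its side cell with a target, and mean at least $\kappa$ otherwise. By Hoeffding's inequality and a union bound, two statements hold with probability $1-K^{O(1)}e^{-\kappa^2L/8}$:

- every target's segment is listed;
- every listed segment shares its side cell with some target at $L/2$ or more side times.

By the pigeonhole principle and Lemma 4, each listed segment is within $d_*$-distance one of a single target throughout its slot. The targets attached to consecutive segments of a chain have $d_*$-distance at most $4$ at a turning time, so they coincide.

Every chain is therefore within $\tau$ of one target, and the required output exists. Every target is itself a chain, so it is within $\tau$ of an output. ∎

To prove the lower bound in Theorem 3, take $K=n^3$ and $L=T=\lceil n^{1/4}\rceil$. The argument of Section VI-C gives a faithful graph with probability at least $\pi_{\mathcal G(\Gamma)}-o(1)\ge\pi_{[0:B]}-o(1)$. The failure probability in Proposition 2 is $o(1)$.

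### E. Converse

Let the channel be query-independent, and fix a nonempty $\mathcal G$. By Lemma 1, it suffices to show that $\Pr\{\mathcal L_{\mathcal G}\}\le\pi_{\mathcal G}+o(1)$ in the ideal experiment.

Let $I(q)$ be the mutual information across $W$ with input $\mathrm{Bern}(q)$, and let $Q^{(q)}$ be the output law. The function $I$ is continuous and strictly concave, with maximizer $q_k$. Let $\bar Q_j$ be the uniform mixture of the $N_j$-fold products of $Q^{(q)}$ over $q\in\{q_k\}\cup\{0,1/N_j,\dots,1\}$. Let $J_j$ be the log-likelihood ratio of the outputs in slot $j$, given their inputs, against $\bar Q_j$.

Fix a nonempty $\mathcal U\subseteq\mathcal G$. Suppose that the outputs in the slots of $\partial\mathcal U$ were instead drawn independently from the laws $\bar Q_j$. The points $\zeta_{j,a}$ with $j\in\mathcal U$ would then be independent of the seed and of all outputs. The event $\mathcal L_{\mathcal G}$ would have probability at most $(16k\delta)^{dk|\mathcal U|}$. A change of measure, as in [13], gives
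$$\Pr\Big\{\mathcal L_{\mathcal G},\ \sum_{j\in\partial\mathcal U}J_j<|\mathcal U|\lambda-\log n\Big\}=O(1/n).$$
Consequently,
$$\Pr\{\mathcal L_{\mathcal G}\}\le\Pr\Big\{\sum_{j\in\partial\mathcal U}J_j\ge|\mathcal U|\lambda-\log n\ \text{ for all nonempty }\mathcal U\subseteq\mathcal G\Big\}+O(1/n). \tag{12}$$

Given the inputs, the $J_j$ are independent. We claim that, uniformly over the inputs and over $t$,
$$\Pr\{J_j\ge t\mid\text{inputs}\}\le\Pr\{H_j\ge t\}+o(1). \tag{13}$$
The argument is the standard one of [14]. Up to an additive $\log(N_j+2)$, the variable $J_j$ is at most the log-likelihood ratio against any single component of $\bar Q_j$. Choose $\epsilon_n\to0$ so slowly that $\sqrt n\big(C-\max_{|q-q_k|\ge\epsilon_n}I(q)\big)\to\infty$. Let $q$ be the fraction of ones among the inputs in slot $j$.

- If $|q-q_k|<\epsilon_n$, use the component $q_k$. Both inputs have divergence $C$ from the capacity-achieving output law. The sum thus has mean $N_jC$ and variance $N_j(V+o(1))$, and the Berry–Esseen theorem gives (13).
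- Otherwise, use the component $q$. The sum has mean $N_jI(q)$ and variance $O(n)$, and Chebyshev's inequality gives (13).

The event on the right of (12) is increasing in each $J_j$. By (13), replacing the $J_j$ by the $H_j$ one at a time costs $o(1)$. The shift by $\log n$ also costs $o(1)$. Hence $\Pr\{\mathcal L_{\mathcal G}\}\le\pi_{\mathcal G}+o(1)$. Together with Theorem 1(i) for $\mathcal G=\emptyset$, this completes the proof of Theorem 2.

For Theorem 3, take $\mathcal G=[0:B]$. The ideal experiment then has a density, and it is $\Delta$-separated with probability $1-O(\Delta^d)=1-o(1)$. Conditioning on separation changes the success probability by $o(1)$. ∎

## VII. Proof of the Randomness Bound (Theorem 4)

### A. Converse

Since $\varepsilon<1-1/F$, Theorem 1(iii) gives
$$M^*\ge\frac{d\log(1/\Delta)-O(1)}{kn\log2}.$$
Together with $M^*\ge1$, this is the lower bound.

### B. Achievability

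Take a constant $T\ge6Bk^2/\varepsilon$. Take $L=\lceil\eta_1n\rceil$ and $K=\lceil e^{\eta_2n}\rceil$, where $\eta_1$ is a small constant and $\eta_2$ is small compared with $\eta_1$.

Because $\limsup\lambda/n<R$, condition (7) holds, and each sum in (6) for $\Gamma$ has a mean exceeding its threshold by $\Omega(n)$. A Chernoff bound and Propositions 1 and 2 show that, at any regular scale, a $\Delta$-separated configuration is tracked at resolution $\tau$ with probability $1-e^{-\Omega(n)}$.

Let $\rho'=\Delta w_T/K$, where $w_T$ is the smallest cell size. Choose a maximal set $\mathcal N$ of $\Delta$-separated configurations at mutual distance more than $\rho'$, where the distance is the largest distance between corresponding trajectories. Trajectories are $O(n)$-Lipschitz in their parameters, so
$$\log|\mathcal N|=O\big(n+\log(1/\Delta)\big).$$

A *design* at scale $g$ is an outcome of the remaining random choices in Steps 1–3. Let $\theta\in\mathcal N$ be regular at scale $g$. Call a design *good* for $\theta$ if both of the following hold:

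- its failure probability for $\theta$ at resolution $\tau$ is at most $\varepsilon/3$;
- every configuration within $\rho'$ of $\theta$ occupies the same cells and side cells as $\theta$ at all times.

The random offset and the random $\phi$ make the second condition hold with probability $1-O(n/K)$. With Markov's inequality for the first, a design is bad with probability at most $e^{-c'n}$ for some constant $c'>0$.

Draw $M_0$ independent designs at each scale. For a given pair $(\theta,g)$, the probability that at least $\varepsilon M_0/3$ of them are bad is at most $2^{M_0}e^{-c'n\varepsilon M_0/3}$. For some $M_0=O(1+\log(1/\Delta)/n)$, a union bound gives a collection in which this happens for no regular pair. Let the seed select uniformly among these $TM_0$ designs.

Every $\Delta$-separated configuration is within $\rho'$ of some $\theta\in\mathcal N$. Under a design that is good for $\theta$, the two configurations produce the same noiseless answers, and $\tau+\rho'\le\delta$. An irregular scale, a bad design and channel noise each contribute at most $\varepsilon/3$ to the failure probability. Hence $\mathrm P_{\rm e}(\delta,\Delta)\le\varepsilon$. ∎

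## VIII. Conclusion

We have shown that track association sets an error floor for twenty questions tracking of several targets with piecewise constant velocities. Under (A1) and (A2), the floor is asymptotically exactly $1-1/F(k,B)$ at rates below $R$. Any known positive separation at the turning times removes it, at a price of $\log_2(1+n^{-1}\log(1/\Delta))+O(1)$ random bits. For query-independent noise, we determined the minimax success probability in both settings up to $o(1)$.

Several questions remain. First, for query-dependent noise we have not proved that the resolution achieved by Algorithm 1 is optimal. Second, when $B\ge3$ and the targets are too slow to make round trips, we have only the lower bound of Theorem 1(ii) on the floor, whose exact value may depend on the speed and the dimension. Finally, our decoders search exhaustively and wait until time $n$. It would be useful to know what efficient decoders, or decoders that must commit at the end of each slot, can achieve.
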